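# ON THE FAILURE OF THE HAN–POWELL METHOD TO IDENTIFY ACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke [2] proved that, under linear independence and strict complementarity, a convergent sequential quadratic programming method identifies the active constraints if its Hessian approximations are bounded. We show that this proviso cannot be removed even when the matrices come from Powell's damped BFGS update. In every dimension $n\ge2$ we construct a nonconvex polynomial whose only stationary point over the nonnegative orthant is a sharp minimizer at the origin. From an open set of initial data, which includes a start with the identity matrix, the Han–Powell method takes unit steps and converges to this minimizer, yet no constraint is active in any subproblem. The construction extends to every system of inequalities satisfying the Mangasarian–Fromovitz condition. We also find the exact growth of the matrices at which such runs first appear: for smooth objectives and nondecreasing $M_k$, they can have $\|H_k\|=O(M_k)$ if and only if $\sum 1/M_k<\infty$. For linearly independent affine constraints and strict complementarity, we determine all the incorrect active sets on which a convergent unit-step run can settle.

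**Key words.** active constraints, sequential quadratic programming, damped BFGS update, nondegeneracy, controllability

**AMS(MOS) subject classifications.** 90C30, 90C55, 90C53, 65K05

## 1. Introduction

This paper concerns the nonlinear program

$$\text{NLP:}\qquad \text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\quad i=1,\dots,m,$$

where $f$ and the $g_i$ are continuously differentiable on $\mathbb R^n$. Write $\Omega$ for the feasible set and $I(\bar x):=\{i:g_i(\bar x)=0\}$. At an iterate $x^k$, a sequential quadratic programming (SQP) method minimizes a quadratic model with Hessian $H_k$ over the polyhedron

$$L\Omega(x^k):=\{y: g_i(x^k)+\nabla g_i(x^k)^T(y-x^k)\le0,\ i=1,\dots,m\}.$$

Let $A_k$ be the set of linearized constraints that are active at the minimizer. If $x^k\to\bar x$, the method is said to identify the active constraints when $A_k=I(\bar x)$ for all large $k$.

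Extending work of Burke and Moré [3], Burke [2] characterized this property under the linear independence (LI) and strict complementarity conditions. He applied the characterization to the SQP method of Wilson, Han [10], and Powell [16], and to Fletcher's QL method [9]. Both applications assume that $\{H_k\}$ is bounded. In Powell's algorithm, however, the $H_k$ are produced by a damped BFGS update, so boundedness is not at the user's disposal. This leaves open whether that algorithm identifies the active constraints whenever it converges to such a point.

The later identification results known to us do not answer the question. They use a separate test or subproblem [7], [13], [15], or they verify a projected gradient condition for bounded matrices [8].

We show that the answer is no. For each $n\ge2$ there is a nonnegative homogeneous polynomial $P$ for which the problem

$$\text{minimize } x_1+\dots+x_n+P(x)\quad\text{subject to } x\ge0 \tag{1.1}$$

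has the following property. From an open set of pairs $(x^0,H_0)$, one of which has $H_0=I$, the method converges to the solution $0$ with unit steps, and $A_k=\emptyset$ for every $k$. With bounded matrices, Burke's theorem would force a convergent run to land on this vertex after finitely many steps.

Theorem 6.1 gives such examples for every damping parameter and every inequality system satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ). The actual decrease in $f$ can be made to match the predicted decrease to any given relative accuracy at every step. Theorem 6.2 shows that Powell's matrices produce this failure at the slowest growth at which any positive definite matrices could. Theorem 6.3 shows that, for affine constraints under LI and strict complementarity, a proper subset $J$ of $I(\bar x)$ can be the eventual active set exactly when $|J|\le n-2$. The limits of the construction are discussed in §7.

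The closest earlier examples concern failure to reach a solution. Chamberlain [4] showed that variable metric methods for constrained problems can cycle between two points. Dai [5], Mascarenhas [14], and Diao [6] gave nonconvergence examples for unconstrained BFGS, and Xie [19] obtained convergence to a nonstationary point of a convex polyhedral function. In our examples the iterates do converge to the solution of a smooth problem.

From [5] and [14] we borrow the ideas of exploiting scaling symmetries and of prescribing an orbit before interpolating the objective. Instead of solving for an orbit, we regard the gradients as controls and prove that the damped update is controllable. The semigroup reasoning is in the tradition of [11]. We then make an orbit attracting by periodic output feedback, a device known from [1]. The condition $\sum1/M_k=\infty$ is familiar from the convergence theory of trust region methods [17], [18]; see [12] for recent work with unbounded model Hessians.

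Section 2 states the algorithm and draws a consequence from Burke's theorem. The control system is introduced in §3 and shown to be controllable in §4. Attracting cycles are built in §5, the main results are proved in §6, and §7 relates them to the algorithms in [2]. Two technical arguments are placed in appendices.

Norms are Euclidean. We write $\alpha_k\asymp\beta_k$ if $\alpha_k/\beta_k$ lies between two positive constants for all large $k$. A subscript $+$ marks the value after one step, and $e_1$ is the first coordinate vector. Open sets of matrices are open among the symmetric matrices.

## 2. The Han–Powell algorithm

Fix $\sigma\in(0,1)$; Powell takes $\sigma=0.2$. Given a positive definite $H$ and vectors $s\ne0$ and $q$, put

$$a:=s^THs,\qquad t:=\frac{s^Tq}{a},\qquad \tau:=\max\{t,\sigma\},\qquad 
\omega:=\begin{cases}0,&t\ge\sigma,\\ \dfrac{\sigma-t}{1-t},&t<\sigma.\end{cases}$$

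The damped update is

$$r:=(1-\omega)q+\omega Hs,\qquad H_+:=H-\frac{Hss^TH}{a}+\frac{rr^T}{\tau a}. \tag{2.1}$$

Since $s^Tr=\tau a$, the standard BFGS identities give $H_+s=r$, $\det H_+=\tau\det H$, and

$$H_+^{-1}=\Big(I-\frac{sr^T}{\tau a}\Big)H^{-1}\Big(I-\frac{rs^T}{\tau a}\Big)+\frac{ss^T}{\tau a}. \tag{2.2}$$

The update commutes with linear changes of variables and with multiplication of $H$ and $q$ by a common positive number.

**The algorithm with unit steps.**

(0) Choose $x^0$ and a positive definite $H_0$.

(1) Let $s^k$ minimize $\nabla f(x^k)^Ts+\frac12s^TH_ks$ subject to $x^k+s\in L\Omega(x^k)$, with multipliers $\lambda^k$ and active set $A_k$. Stop if $s^k=0$.

(2) Set $x^{k+1}:=x^k+s^k$. Let $q^k$ be the change in $\nabla f+\sum_i\lambda_i^k\nabla g_i$ from $x^k$ to $x^{k+1}$. Compute $H_{k+1}$ by (2.1) and return to (1).

We call the resulting sequence a *run*. Fix also arbitrary numbers $0<\eta_1<\eta_2$. All the runs that we construct satisfy

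$$\eta_1<\frac{f(x^k)-f(x^{k+1})}{(s^k)^TH_ks^k}<\eta_2\quad\text{for all }k. \tag{2.3}$$

As explained in §7, they are then also runs of the line search algorithm when $\eta_1$ is at least the Armijo constant.

The MFCQ holds at $\bar x\in\Omega$ if some vector $e$ has $\nabla g_i(\bar x)^Te<0$ for all $i\in I(\bar x)$. The LI condition, which implies it, asks that these gradients be linearly independent. The point $\bar x$ is a Kuhn–Tucker point if $c:=\nabla f(\bar x)$ has the form

$$c=-\sum_{i\in I(\bar x)}\bar\lambda_i\nabla g_i(\bar x),\qquad\bar\lambda_i\ge0. \tag{2.4}$$

Strict complementarity means that all these $\bar\lambda_i$ are positive. We use the following case of [2, Thm. 6.2].

**THEOREM 2.1** (Burke). *Let $\bar x$ be a Kuhn–Tucker point satisfying LI and strict complementarity. Let $x^k\to\bar x$ and $y^k\to\bar x$ with $y^k\in L\Omega(x^k)$. The active set of $L\Omega(x^k)$ at $y^k$ equals $I(\bar x)$ for all large $k$ if and only if the projection of $-\nabla f(x^k)$ onto the tangent cone to $L\Omega(x^k)$ at $y^k$ tends to zero.*

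**COROLLARY 2.1.1.** *Let an infinite run satisfy (2.3) and converge to such a point $\bar x$. Then*

$$\sum_{k:\,A_k\ne I(\bar x)}\frac1{\|H_k\|}<\infty.$$

*This remains true if the $H_k$ are arbitrary positive definite matrices.*

*Proof.* The vector $-\nabla f(x^k)-H_ks^k$ is normal to $L\Omega(x^k)$ at $x^{k+1}$, so the projection in Theorem 2.1 has norm at most $\|H_ks^k\|$. Applying the theorem to subsequences gives $\delta>0$ such that, for large $k$ with $A_k\ne I(\bar x)$,

$$\delta^2\le\|H_ks^k\|^2\le\|H_k\|\,(s^k)^TH_ks^k .$$

By (2.3), the numbers $(s^k)^TH_ks^k$ are summable. □

## 3. The damped update as a control system

Let $d:=n-1\ge1$ and write $x=(z,u)\in\mathbb R\times\mathbb R^d$. We first study the unconstrained iteration for objectives $z+\phi(u)$, whose gradients have the form $h=(1,\gamma)$.

A *state* is a triple $\xi=(u,\gamma,H)$, with $H$ positive definite, for which $s=(s_z,v):=-H^{-1}h$ has $v\ne0$. The states form an open set $X$. A *control* is a vector $\gamma_+=\gamma+y$. It leads to

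$$\xi_+:=(u+v,\gamma_+,H_+),$$

where $H_+$ is given by (2.1) with $q=(0,y)$.

The step is *admissible* if $\xi_+\in X$ and either $t>\sigma$ (an *undamped* step) or $t<0$ (a *damped* step). Admissibility is an open condition, under which $\xi_+$ depends smoothly on $(\xi,\gamma_+)$. A *path* is a finite sequence of admissible steps, and a *cycle* is a path that ends at its initial state.

There are unique $b>0$, $\mu\in\mathbb R^d$, and positive definite $N$ such that

$$x^THx=\frac{(z+\mu^Tu)^2}{b}+u^TN^{-1}u\quad\text{for all }x=(z,u).$$

Put $p:=\gamma-\mu$. We also use $(u,\mu,p,b,N)$ as coordinates on $X$. The matrix $N$ is the lower right block of $H^{-1}$, and

$$v=-Np,\qquad s_z=-b-\mu^Tv,\qquad a=b+p^TNp. \tag{3.1}$$

Define $w:=b/(p^TNp)$.

**LEMMA 3.1.** *Every step satisfies*

$$v_+=\frac{v-Ny}{\tau}+\frac{1-\omega}{\tau^2}\Big(\frac{y^TNy}{a}-t^2\Big)v,\qquad b_+=\frac{b(1+w)}{1+w\omega^2/\tau}. \tag{3.2}$$

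*An undamped step also satisfies, with $\Pi:=I-vy^T/(v^Ty)$,*

$$\mu_+=\mu-wp,\qquad N_+=\Pi N\Pi^T+\frac{vv^T}{v^Ty}. \tag{3.3}$$

*Proof.* The first row of $H$ is $(1,\mu^T)/b$. Since $Hs=-h$, the first component of $r$ is $-\omega$. The first row of (2.1) therefore gives

$$\frac1{b_+}=\frac1b-\frac1a+\frac{\omega^2}{\tau a},$$

and, when $\omega=0$, it gives $\mu_+/b_+=\mu/b-\gamma/a$. As $wa=b(1+w)$, the formulas for $b_+$ and $\mu_+$ follow. The formula for $N_+$ is the lower right block of (2.2).

Next, $(1-\omega)h_+=r+h$, so $(1-\omega)s_+=-s-H_+^{-1}h$. By (2.2),

$$H_+^{-1}h=\frac1\tau\Big(H^{-1}r-s-\frac{r^TH^{-1}r}{\tau a}\,s\Big).$$

Substitute $H^{-1}r-s=(1-\omega)(H^{-1}q-s)$ and $r^TH^{-1}r=(1-\omega)^2(y^TNy-t^2a)+\tau^2a$. The last $d$ components give $v_+$. □

When $d=1$ we may use $t$ as the control. With $D:=bN=1/\det H$, we then have

$$w=\frac D{v^2},\qquad v_+=\Big(\frac{1-t}\tau-\frac{wt\omega}{\tau^2}\Big)v,\qquad D_+=\frac D\tau. \tag{3.4}$$

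Dots will denote tangent vectors and the corresponding directional derivatives.

**LEMMA 3.2.** *At every admissible step the following hold.*

(1) *The derivative of $v_+$ with respect to $\gamma_+$ is nonzero.*

(2) *The map $(\xi,\gamma_+)\mapsto(u,\xi_+)$ has an invertible derivative.*

*Proof.* (1) If $d\ge2$, take $\dot y\ne0$ orthogonal to $v$. Then $\dot t=0$, and (3.2) gives $\dot y^T\dot v_+=-\dot y^TN\dot y/\tau\ne0$. If $d=1$, the factor multiplying $v$ in (3.4) has negative derivative in $t$. For $t<0$ this follows from $\omega>0$ and $d\omega/dt<0$.

(2) The dimensions agree, so it suffices to prove injectivity. Suppose $\dot u=0$ and $\dot\xi_+=0$. Then $\dot v=0$ and $\dot\gamma_+=0$. The identities

$$r=H_+s,\qquad\omega=-r_z,\qquad h=(1-\omega)h_+-r,\qquad H=H_+-\frac{rr^T}{s^Tr}-\frac{hh^T}{s^Th}$$

express $\xi$ smoothly in terms of $s$ and $\xi_+$. It remains to show that $\dot s_z=0$.

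For undamped steps $(H_+s)_z=0$, which gives $\dot s_z/b_+=0$. For damped steps the relation $s^Tr=\sigma a$ reads

$$(1-\sigma)s^TH_+s+\sigma\big(1+(H_+s)_z\big)s^Th_+=0.$$

The derivative of the left side with respect to $s_z$ is

$$-2(1-\sigma)\omega+\sigma(1-\omega)-\sigma(1-t)a/b_+.$$

This is negative because $t<0$ implies $\omega>\sigma$. Hence $\dot s_z=0$. □

A *variation* of a path $\xi_0,\dots,\xi_\ell$ is a solution $\dot\xi_0,\dots,\dot\xi_\ell$ of the linearized recursion. It is determined by arbitrary $\dot\xi_0$ and $\dot\gamma_1,\dots,\dot\gamma_\ell$. Lemma 3.2 has two consequences.

**(V1)** For $2\le k\le\ell$, a variation given up to index $k-2$ can be continued so that $\dot u_k\ne0$. This is done by choosing $\dot\gamma_{k-1}$, which does not affect $\dot u_{k-1}$.

**(V2)** For $k<\ell$, some variation has $\dot u_k\ne0$ and $\dot\xi_j=0$ for all $j>k$. It is obtained by solving backward from $\dot\xi_{k+1}=0$.

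A path is *regular* if the derivative of its endpoint with respect to its controls is surjective. Equivalently, every pair $\dot\xi_0,\dot\xi_\ell$ is joined by a variation.

## 4. Controllability

Take $\alpha>0$, an invertible $d\times d$ matrix $R$, and $\bar u,\bar\mu\in\mathbb R^d$. Introduce the variables $\hat u=Ru+\bar u$ and $\hat z=\alpha z-\bar\mu^T\hat u$, and multiply the objective by $\alpha$. This transforms states by

$$(u,\mu,p,b,N)\mapsto\big(Ru+\bar u,\ \alpha R^{-T}\mu+\bar\mu,\ \alpha R^{-T}p,\ \alpha b,\ RNR^T/\alpha\big). \tag{4.1}$$

These transformations $(\alpha,R,\bar u,\bar\mu)$ form a Lie group $G$ that maps paths to paths. Its orbits are the level sets of $w$, since it preserves $w$ and takes each state to one with

$$u=\mu=0,\qquad p=-e_1,\qquad N=I,\qquad b=w. \tag{4.2}$$

For a fixed state $\xi_*$, the set

$$S:=\{\pi\in G:\text{ some path leads from }\xi_*\text{ to }\pi\xi_*\} \tag{4.3}$$

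is closed under multiplication.

**THEOREM 4.1.** *Any state can be joined to any other by a path. A regular cycle passes through every state.*

*Proof.* The first assertion is proved for $d=1$ in Appendix A. Let $d\ge2$. Starting from (4.2), controls in $\mathbb Re_1$ change only the leading $2\times2$ block of $H$ and reproduce the system with $d=1$. By that case and (4.1), we can make any combination of the following *planar moves* from any state:

- add a multiple of $v$ to $u$, or a multiple of $p$ to $\mu$;
- add a multiple of $vv^T$ to $N$, keeping it positive definite;
- multiply $p$ by a nonzero number, or $b$ by a positive number.

In particular we can change $w$ at will. It therefore suffices to show that $S=G$, where $\xi_*$ is the state (4.2) with $w=1$. Planar moves show that $S$ contains the subgroup

$$G_1:=\{(\alpha,\operatorname{diag}(\beta,\sqrt\alpha\,I),\beta'e_1,\beta''e_1):\alpha>0,\ \beta\ne0,\ \beta',\beta''\in\mathbb R\}.$$

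*The set $S$ is dense.* Let $O$ be orthogonal. By planar moves, go from $\xi_*$ to the state

$$u=-e_1,\qquad\mu=p=-e_1/2,\qquad b=1/2,\qquad N=\operatorname{diag}(2,I),$$

at which $v=e_1$ and $a=w=1$. Take $y=e_1-\delta Oe_1$ with small $\delta>0$. This step is undamped, and (3.3) gives

$$u_+=\mu_+=0,\qquad p_+=-\delta Oe_1,\qquad N_+=I+o(1)\quad\text{as }\delta\to0.$$

Now rescale $p$ and $b$ by positive factors so that $p^TN_+p=b=1$. The resulting state is $(1,N_+^{1/2}O_\delta,0,0)\xi_*$ for suitable orthogonal matrices $O_\delta\to O$. Thus the closure of $S$ is a semigroup containing $G_1$ and all the elements $(1,O,0,0)$. These two subgroups generate $G$, by the singular value decomposition.

*The set $S$ has interior.* The conjugates of the Lie algebra of $G_1$ span that of $G$. Indeed, they include all rank-one projections in the $R$ component, all translations of $u$ and of $\mu$, and a vector with $\dot\alpha\ne0$. Finitely many conjugates suffice, and spanning is an open condition. By density we can choose $\pi_1,\dots,\pi_j\in S$ so that the conjugates by the partial products $\pi_1\cdots\pi_i$ span. The map

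$$(\kappa_1,\dots,\kappa_j)\mapsto\pi_1\kappa_1\cdots\pi_j\kappa_j$$

from $G_1^j$ to $G$ is then a submersion at the identity, and its values lie in $S$.

So $S$ contains a nonempty open set $U$. For any $\pi\in G$, the open set $\pi U^{-1}$ meets $S$, whence $\pi\in SU\subset S$. This proves the first assertion.

For the second, fix an initial state. The endpoint maps for paths of lengths $1,2,\dots$ are smooth, and their images cover $X$. By Sard's theorem some path is regular. By Lemma 3.2(2) every continuation of it is regular, including one that returns to the initial state. □

## 5. Attracting cycles

When the controls come from a function, $\gamma_k=\nabla\phi(u_k)$, variations obey $\dot\gamma_k=\nabla^2\phi(u_k)\dot u_k$. Accordingly, by *gains* on a path of length $\ell$ we mean symmetric matrices $K_1,\dots,K_\ell$. The rule $\dot\gamma_k=K_k\dot u_k$ then defines a linear *transfer map* $\dot\xi_0\mapsto\dot\xi_\ell$.

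**LEMMA 5.1.** *Through every state there is a cycle with gains whose transfer map is zero.*

*Proof.* It suffices to show that any tangent vector $\dot\xi_0$ at any state is annihilated by the transfer map of some path with gains. We can then lower the rank of a nonzero transfer map by appending such a path, repeat until the rank is zero, and close the cycle by Theorem 4.1.

A symmetric matrix can send a given nonzero vector to any vector. So we need only a path and a variation from $\dot\xi_0$ to $0$ such that

$$\dot u_k\ne0\quad\text{or}\quad\dot\gamma_k=0\qquad\text{for each }k\ge1. \tag{5.1}$$

Consider first the variations starting at $\dot\xi_0$ that have $\dot\gamma_k=0$ for all $k\ge1$.

*Case 1: along every path, this variation has $\dot u_k+\dot v_k=0$ for all $k\ge0$.* Then $\dot u_k=\dot v_k=0$ for $k\ge1$. Fix a path of two undamped steps. For an undamped step, (3.2) reads

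$$v_+=-v+\frac1{v^Ty}\Big(av-aNy+\frac{y^T(aN)y}{v^Ty}\,v\Big).$$

Apply this at $\xi_k$, for $k=1$ or $2$, with any $y$ giving an admissible undamped step. Writing $W$ for the derivative of $aN$, we obtain

$$\dot a\,v-Wy+\frac{y^TWy}{v^Ty}\,v=0$$

for an open set of $y$. Homogeneity in $y$ gives $\dot a_k=0$, and then the range of $\dot N_k$ lies in $\mathbb Rv_k$. Since $\Pi v=0$, (3.3) gives $\dot N_2=0$. By (3.1), the quantities $u,\gamma,v,N,a$ determine the state. Hence $\dot\xi_2=0$, and (5.1) holds.

*Case 2: some path leads to $\dot u_k+\dot v_k\ne0$.* After following it and relabeling, we may assume $\dot u_0+\dot v_0\ne0$. Traverse a regular cycle of length $\ell$ twice. Let $\mathcal V$ be the nonempty affine space of variations from $\dot\xi_0$ to $\dot\xi_{2\ell}=0$.

For each $1\le k<2\ell$, some member of $\mathcal V$ has $\dot u_k\ne0$. For $k=1$ every member does. For $2\le k\le\ell$, use (V1) and then steer to zero on the second traversal. For $\ell<k<2\ell$, use (V2) on the second traversal and steer to the required $\dot\xi_\ell$ on the first.

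A real affine space is not a finite union of proper affine subspaces. So one member of $\mathcal V$ has $\dot u_k\ne0$ for all these $k$. It satisfies (5.1), since $\dot\gamma_{2\ell}=0$. □

The coordinate $z$ is not part of the state, and it may change around a cycle. Define the *drop* of a path to be

$$-\sum s_{z,k}=\sum(b_k+\mu_k^Tv_k),$$

and its *cost* to be $\sum a_k$.

**LEMMA 5.2.** *Any cycle can be extended by further cycles through its initial state so that the ratio of total drop to total cost lies in $(\eta_1,\eta_2)$.*

*Proof.* Fix four paths from that state to its translates, in the sense of (4.1), by $\pm e_1$ in $u$ and by $\pm e_1$ in $\mu$. Translating a path by $(\bar u,\bar\mu)$ preserves its cost. It adds to the drop the inner product of $\bar\mu$ with the net displacement in $u$.

Use translates of the four paths to go around a square of side $j$ in the plane of the first components of $u$ and $\mu$. The cost is $O(j)$, while the drop is $\pm j^2+O(j)$ according to orientation. Thus there are cycles with ratio above $\eta_2$ and cycles with ratio below $\eta_1$. Append many copies of one of each kind, in a suitable proportion. □

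For a smooth $\phi$, let $\Phi(\xi)$ be the result of the step from $\xi$ with control $\gamma_+=\nabla\phi(u+v)$. On states with $\gamma=\nabla\phi(u)$, this is the unconstrained iteration for $z+\phi(u)$.

**THEOREM 5.1.** *For every state $\xi_0$ there are a polynomial $\psi$ and an integer $L$ such that, for $\phi:=\psi^2$:*

(1) *the orbit of $\xi_0$ under $\Phi$ is a cycle of length $L$, and the derivative of $\Phi^L$ at $\xi_0$ has norm less than $1/4$;*

(2) *along this orbit the objective $z+\phi(u)$ satisfies (2.3), and the drop of the cycle is positive.*

*Proof.* Let $\Gamma$ be a regular cycle through $\xi_0$, of length $\ell$. Form a cycle of length $L$ from two copies of $\Gamma$, the cycle of Lemma 5.1, some further cycles, and a final copy of $\Gamma$. Choose the further cycles by Lemma 5.2, so that the ratio of total drop to total cost lies in $(\eta_1,\eta_2)$. Use the gains of Lemma 5.1 on its cycle and zero gains elsewhere. The transfer map is zero.

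We next perturb the cycle to make $u_0,\dots,u_{L-1}$ distinct. By regularity, the nearby control sequences leading from $\xi_0$ to $\xi_0$ form a manifold. Its tangent space corresponds to the variations with $\dot\xi_0=\dot\xi_L=0$. We already have $u_1\ne u_0$. For every other pair $0\le i<j<L$, one of these variations has $\dot u_i\ne\dot u_j$:

- If $j\le L-\ell$, start with zero and use (V1) to get $\dot u_j\ne0=\dot u_i$. Return to zero on the final copy of $\Gamma$.
- If $i\ge\ell$, use (V2) at index $i$, and join $0$ to the resulting $\dot\xi_\ell$ on the first copy.
- If $i<\ell$ and $j>L-\ell$, use (V2) at index $j$. Keep the variation zero on the first copy, and join $0$ to $\dot\xi_{2\ell}$ on the second.

Each equation $u_i=u_j$ therefore defines a nowhere dense subset of the manifold near our cycle. Choose a nearby cycle satisfying none of them. With the same gains its transfer map has norm less than $1/4$, and its ratio $\eta$ of drop to cost still lies in $(\eta_1,\eta_2)$.

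By the definition of $\eta$, there are positive numbers $\phi_0,\dots,\phi_L$ with $\phi_L=\phi_0$ and

$$-s_{z,k}+\phi_k-\phi_{k+1}=\eta a_k .$$

At the distinct points $u_1,\dots,u_L$, prescribe for $\phi$ the values $\phi_k$, gradients $\gamma_k$, and Hessians $K_k$. These determine the derivatives of $\sqrt\phi$ through order two. Let $\psi$ be a polynomial interpolating those derivatives. Then $\phi=\psi^2$ has both properties. □

## 6. Failure of constraint identification

The orbit of Theorem 5.1 descends forever inside a cylinder about the $z$-axis. We now shrink the cylinder slowly to a point. Call $\rho\in C^1[0,2]$ a *scale function* if $\rho(0)=0$, $\rho(1)=1$, and $\rho>0$ on $(0,2]$.

**LEMMA 6.1.** *Let $\xi_0=(u_0,\gamma_0,H_0)$ and $\phi$ be as in Theorem 5.1, and let $\rho$ be a scale function. Put*

$$f(z,u):=z+\rho(\zeta)\,\phi(u/\zeta),\qquad\zeta:=z/Z. \tag{6.1}$$

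*There is a constant $C$ with the following property for all large $Z$. Every unconstrained run starting in some neighborhood of $((Z,u_0),H_0)$ is infinite and satisfies (2.3) and*

$$0<z_k\le2Z,\qquad z_k\to0,\qquad\|u^k\|+\|s^k\|\le Cz_k/Z, \tag{6.2}$$

$$\|H_k\|\asymp\frac1{\rho(\zeta_k)},\qquad\int_{\zeta_k}^1\frac{d\zeta}{\rho(\zeta)}\asymp k. \tag{6.3}$$

*The conclusion is unaffected if $\phi$ is changed outside a neighborhood of the points of the cycle.*

*Proof.* Let $E:=\operatorname{diag}(\rho(\zeta),\zeta I)$. Attach to $(x,H)$ the scaled state

$$\hat\xi:=(\hat u,\nabla\phi(\hat u),\hat H),\qquad\hat u:=u/\zeta,\qquad\hat H:=EHE/\rho(\zeta).$$

The following estimates are uniform for $0<\zeta\le7/4$ and $\hat\xi$ near the cycle. Since $\rho'$ and $\rho(\zeta)/\zeta$ are bounded,

$$\frac{\partial f}{\partial z}=1+\frac1Z\Big(\rho'(\zeta)\phi(\hat u)-\frac{\rho(\zeta)}\zeta\,\hat u^T\nabla\phi(\hat u)\Big)=1+O(1/Z).$$

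Thus $E\nabla f(x)/\rho(\zeta)=(1,\nabla\phi(\hat u))+O(1/Z)$, and

$$\hat s:=E^{-1}s=-\hat H^{-1}(1,\nabla\phi(\hat u))+O(1/Z).$$

Since $\zeta_+-\zeta=\rho(\zeta)\hat s_z/Z$, both $\zeta_+/\zeta$ and $\rho(\zeta_+)/\rho(\zeta)$ equal $1+O(1/Z)$. It follows that

$$\hat q:=Eq/\rho(\zeta)=\big(0,\nabla\phi(\hat u+\hat v)-\nabla\phi(\hat u)\big)+O(1/Z).$$

By invariance, $EH_+E/\rho(\zeta)$ is the update of $\hat H$ with $\hat s$ and $\hat q$. The update is smooth near the cycle, so

$$\hat\xi_+=\Phi(\hat\xi)+O(1/Z).$$

Likewise, the ratio in (2.3) differs by $O(1/Z)$ from the ratio for the corresponding step of $\Phi$.

Let $\Delta>0$ be the drop of the cycle. Choose a small closed ball $U$ about $\xi_0$ that $\Phi^L$ maps into the concentric ball of half the radius. If $U$ is small enough and then $Z$ is large enough, the following holds. From $\hat\xi\in U$ and $0<\zeta\le3/2$, the next $L$ steps stay near the cycle and satisfy (2.3). They return $\hat\xi$ to $U$, and they decrease $\zeta$ by an amount between $\Delta\rho(\zeta)/(2Z)$ and $2\Delta\rho(\zeta)/Z$.

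By induction this continues forever. As $\rho$ is positive away from zero, $\zeta_k\to0$. Each period adds to the integral in (6.3) an amount between two positive constants. The remaining estimates hold because $\hat\xi$ stays in a compact subset of $X$ and $\rho(\zeta)=O(\zeta)$. □

Call a run for NLP an *interior run to $\bar x$* if it is infinite, satisfies (2.3), converges to $\bar x$, and has

$$g_i(x^k)<0\ \text{ for all } i,\qquad A_k=\emptyset,\qquad k=0,1,2,\dots .$$

**THEOREM 6.1.** *Let $n\ge2$, let the MFCQ hold at $\bar x\in\Omega$, and let $c\ne0$ have the form (2.4). For every sufficiently large even $\nu$ there are a nonnegative homogeneous polynomial $P$ of degree $\nu$ and a nonempty open set $\mathcal O$ of pairs $(x^0,H_0)$ with the following property. For the objective*

$$f(x)=c^T(x-\bar x)+P(x-\bar x),$$

*every run from $\mathcal O$ is an interior run to $\bar x$, with $\|H_k\|\asymp k^{\nu/(\nu-1)}$.*

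*Proof.* Let $e$ be the vector in the MFCQ. Then $c^Te>0$, and we normalize so that $c^Te=1$. Use coordinates $x=\bar x+ze+Qu$, where the columns of $Q$ form a basis of $c^\perp$. Thus $z=c^T(x-\bar x)$. There are $\kappa,z_*>0$ such that

$$g_i(x)\le-\kappa z\ \text{ for all } i\quad\text{whenever }0<z\le z_*\text{ and }\|u\|\le\kappa z. \tag{6.4}$$

The constraint gradients are bounded on this set.

Apply Lemma 6.1 with any state $\xi_0$ and $\rho(\zeta)=\zeta^\nu$, where $\nu\ge\max\{4,2\deg\psi\}$ is even. The term $\zeta^\nu\psi(u/\zeta)^2$ is the square of a homogeneous polynomial. By (6.3), $\zeta_k\asymp k^{-1/(\nu-1)}$, which gives the stated growth of $H_k$.

Replace $f(z,u)$ by $\beta f(z/\beta,u/\beta)$, with $\beta:=z_*/(2Z)$. This multiplies the iterates and steps by $\beta$, divides the matrices by $\beta$, and preserves (2.3). For large $Z$, (6.2) and (6.4) give $g_i(x^k)<0$ and

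$$g_i(x^k)+\nabla g_i(x^k)^Ts^k\le-\kappa z_k+O(z_k/Z)<0.$$

So the unconstrained step solves the subproblem, with $A_k=\emptyset$ and $\lambda^k=0$. The constrained and unconstrained runs therefore coincide. □

Since $\nu\ge4$, the problem has the same first and second derivatives at $\bar x$, where these exist, as the problem of minimizing $c^Tx$ over $\Omega$. It thus inherits LI, strict complementarity, and second-order sufficiency whenever that problem has them.

**COROLLARY 6.1.1.** *For every $n\ge2$ there is a nonnegative homogeneous polynomial $P$, of degree at least four, such that $0$ is the unique minimizer and the only Kuhn–Tucker point of (1.1), and such that all runs from a neighborhood of some pair $(x^0,I)$ are interior runs to $0$.*

*Proof.* For the orthant, (6.4) holds with $z_*=\infty$, so we can take $\beta=1$ in the preceding proof. Choose the matrix in $\xi_0$ to be the one representing the identity in the coordinates $(z,u)$, and choose $\gamma_0$ so that $v_0\ne0$.

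Since $f(x)\ge\sum x_i$, the origin is the unique minimizer. A Kuhn–Tucker point satisfies $0=x^T\nabla f(x)=\sum x_i+\nu P(x)$, which forces $x=0$. □

The exponent $\nu/(\nu-1)$ can be arbitrarily close to one. With smooth objectives we can match Corollary 2.1.1 exactly.

**THEOREM 6.2.** *Let $n\ge2$, let LI hold at $\bar x\in\Omega$, and let $c\ne0$ have the form (2.4) with all $\bar\lambda_i>0$. Let $\{M_k\}$ be positive and nondecreasing.*

(1) *Suppose $\sum1/M_k=\infty$ and $\nabla f(\bar x)=c$. Every infinite run that converges to $\bar x$, satisfies (2.3), and has $\|H_k\|=O(M_k)$ has $A_k=I(\bar x)$ for infinitely many $k$.*

(2) *Suppose $\sum1/M_k<\infty$. There are a $C^\infty$ objective with $\nabla f(\bar x)=c$ and a nonempty open set of initial data from which every run is an interior run to $\bar x$ with $\|H_k\|=O(M_k)$.*

*Proof.* Part (1) follows from Corollary 2.1.1.

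For (2), Appendix B gives a smooth scale function for which (6.3) implies $\|H_k\|=O(M_k)$. This function and all its derivatives vanish at zero faster than every power of $\zeta$. Extend it smoothly to $\mathbb R$, by zero for $\zeta\le0$. Multiply $\phi$ by a compactly supported smooth cutoff equal to one near the cycle. Then $\rho(\zeta)\phi(u/\zeta)$, taken to be zero for $\zeta\le0$, is $C^\infty$, with all derivatives zero on $\zeta=0$. The rest of the proof of Theorem 6.1 applies unchanged. □

*Remark.* If the constraints are affine and $|I(\bar x)|=n$, then $A_k=I(\bar x)$ implies $x^{k+1}=\bar x$. In this case the bound $\|H_k\|=O(M_k)$ guarantees finite termination of the runs that satisfy (2.3) and converge to $\bar x$ if and only if $\sum1/M_k=\infty$.

The empty set is not the only incorrect set on which the method can settle.

**THEOREM 6.3.** *Let the constraints be affine, let LI hold at $\bar x\in\Omega$, and let $c$ have the form (2.4) with all $\bar\lambda_i>0$. For a proper subset $J$ of $I(\bar x)$, the following are equivalent.*

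(a) *For some $C^2$ objective with $\nabla f(\bar x)=c$, an infinite run converges to $\bar x$ and has $A_k=J$ for all large $k$.*

(b) *$|J|\le n-2$.*

*When (b) holds, the objective can be a polynomial, and the run can satisfy (2.3) and have $A_k=J$ for all $k$.*

*Proof.* Assume (b). Choose affine coordinates $(\tilde x,x')$ centered at $\bar x$ such that $x'=(-g_i)_{i\in J}$ and the functions $-g_i$, $i\in I(\bar x)\setminus J$, are among the coordinates $\tilde x$. Then

$$c^T(x-\bar x)=\tilde c^T\tilde x+\bar\lambda_J^Tx',\qquad\tilde c\ne0.$$

Apply Theorem 6.1 in the subspace $x'=0$ to $\tilde c$ and the constraints outside $J$. This gives an objective $\tilde f$ and an interior run. Put $f:=\tilde f(\tilde x)+\bar\lambda_J^Tx'$, and start from $(\tilde x^0,0)$ with the matrix $\operatorname{diag}(\tilde H_0,I)$. By induction, $(\tilde s^k,0)$ solves the subproblem with active set $J$ and multipliers $\bar\lambda_J$, and the update preserves the block structure. This proves (a) and the final assertion.

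If (b) fails, then $|J|=n-1$ and $|I(\bar x)|=n$. A run as in (a) eventually lies on the line defined by $J$. Let $e$ be a unit vector along this line. For large $k$,

$$e^TH_{k+1}e=\max\Big\{\frac{(s^k)^Tq^k}{\|s^k\|^2},\ \sigma\,e^TH_ke\Big\}.$$

Since $q^k=O(\|s^k\|)$, these numbers are bounded. The optimality conditions of the subproblem now give $e^T\nabla f(x^k)=-e^TH_ks^k\to0$. But LI and strict complementarity imply $e^Tc\ne0$, a contradiction. □

## 7. Consequences for existing algorithms

### 7.1. The SQP and QL algorithms

Near each iterate of an interior run, the usual exact penalty functions coincide with $f$, whatever their weights. Moreover, $\nabla f(x^k)^Ts^k=-(s^k)^TH_ks^k$. By (2.3), a line search that first tries the unit step accepts it if its Armijo constant is at most $\eta_1$. For a suitable $\eta_1$, the examples are therefore runs of Powell's algorithm [16] with its line search.

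The step $s^k$ minimizes the quadratic model without constraints and makes the linearized constraint violation zero. It therefore also solves Fletcher's QL subproblem for every norm and penalty parameter, provided the trust region radius exceeds $\sup_k\|s^k\|$. The ratio of actual to predicted reduction lies in $(2\eta_1,2\eta_2)$, which can be an arbitrarily small interval about one.

Consequently, with exact subproblem solutions and such a constant radius, our runs satisfy every hypothesis of Theorems 7.1 and 7.2 of [2] except the boundedness of $\{H_k\}$. Those theorems conclude that the projected gradient tends to zero. In our runs it tends to $-c\ne0$.

### 7.2. The role of nonconvexity

Interior runs require steps with substantial negative curvature.

**PROPOSITION 7.1.** *Suppose an infinite run converges to $\bar x$, $\nabla f(\bar x)\ne0$, and $A_k=\emptyset$ for all large $k$. Then $\liminf t_k\le-\sqrt\sigma$. In particular, $f$ is not convex near $\bar x$.*

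*Proof.* For large $k$ we have $H_ks^k=-\nabla f(x^k)$, and $q^k\to0$. By (2.1),

$$a_k(\operatorname{tr}H_{k+1}-\operatorname{tr}H_k)=\Big(\frac{\omega_k^2}{\tau_k}-1\Big)\|\nabla f(\bar x)\|^2+o(1).$$

The number $\omega$ is nonincreasing in $t$, strictly decreasing for $t<\sigma$, and equal to $\sqrt\sigma$ at $t=-\sqrt\sigma$. If the conclusion failed, the trace would eventually decrease. Then $\{H_k\}$ would be bounded and $\nabla f(x^k)=-H_ks^k\to0$, a contradiction. □

The examples thus rely on the damping rule. They do not apply to variants that enforce a Wolfe curvature condition or keep $H_k$ bounded by restarts. Their openness refers to the initial data, not to the objective: adding $\varepsilon\|x-\bar x\|^2$ makes our objectives convex near $\bar x$. Finally, the construction proves that the polynomials exist but does not give their degree or coefficients explicitly.

## Appendix A

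We prove that any two states are joined by a path when $d=1$. By (3.2)–(3.4), an undamped step is given by

$$u_+=u+v,\qquad\mu_+=\mu+\frac bv,\qquad b_+=b\Big(1+\frac D{v^2}\Big),\qquad D_+=D\Big(1+\frac{v_+}v\Big), \tag{A.1}$$

with $v_+=(1/t-1)v$. Hence $w_+=wt/(1-t)^2$, and one step with $t>1$ can give $w$ any positive value. It therefore suffices to prove that $S=G$ in (4.3) for one state $\xi_*$. We choose it with $w=w_*$ small, and in particular with $\sigma(1+w_*)<1$.

*Step 1: $S$ has interior.* Start from $u_0=\mu_0=0$, $v_0=b_0=1$, $D_0=w_*$, and take five undamped steps, using $v_1,\dots,v_5$ as controls. Put $\Delta_k:=\prod_{j<k}(1+v_{j+1}/v_j)$. As $w_*\to0$, the map from the controls to

$$\big(u_5,\ \mu_5,\ (b_5-1)/w_*,\ D_5/w_*,\ v_5\big)$$

converges locally, together with its derivatives, to

$$\Big(\sum_{k=0}^4v_k,\ \ \sum_{k=0}^4\frac1{v_k},\ \ \sum_{k=0}^4\frac{\Delta_k}{v_k^2},\ \ \Delta_5,\ \ v_5\Big).$$

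Evaluate the Jacobian at $v_k=(-1/2)^k$ for $k\le4$ and $v_5=-2v_4/3$. These controls correspond to $t=2,2,2,2,3$.

For $j=1,2,3$, the quantity $v_j\,\partial\log\Delta_k/\partial v_j$ is $-1$ if $k=j$ and zero otherwise. So $v_j$ times the $j$th column of the Jacobian is

$$\big((-1/2)^j,\ -(-2)^j,\ -3\cdot2^j,\ 0,\ 0\big).$$

These three columns are independent, by the Vandermonde determinant. Also $v_4\,\partial\log\Delta_5/\partial v_4=1$, and only the fifth column has a nonzero last entry. The Jacobian is therefore nonsingular.

For small $w_*$, the reachable states thus include a neighborhood of some state $\xi_5$. In particular they include $\pi\xi_5$ for all $\pi$ near the identity of $G$. One more step, with the same $t$ for all $\pi$, restores $w=w_*$. Hence $S$ has interior.

*Step 2: the pairs $(\alpha,R)$ occurring in $S$ are dense.* An element of $G$ multiplies $b$ by $\alpha$, $D$ by $R^2$, and $v$ by $R$. Fix $w_1>0$, an integer $j\ge1$, and $t_2>1$. For large $T$, take the following steps from $\xi_*$:

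(i) an undamped step with $t_1>1$, chosen so that $w=w_1$;

(ii) $j$ damped steps with $t=-T$;

(iii) an undamped step with $t=t_2$;

(iv) an undamped step with $t=t_3$, chosen so that $w=w_*$.

Let $T\to\infty$. By (3.4), $w\to0$ after the first damped step, and this remains so through (iii). The two solutions of $wt_3/(1-t_3)^2=w_*$ then tend to $1$ from opposite sides. Both are admissible for large $T$, and they give opposite signs to $v$.

In the damped steps $\omega\to1$. By (3.2) and (3.4),

$$\alpha\to(1+w_*)\frac{1+w_1}{1+w_1/\sigma},\qquad R^2\to\frac{\sigma^{-j}}{t_1t_2}.$$

The first limit can be any number in $(\sigma(1+w_*),1+w_*)$, an interval containing $1$. For each $w_1$, the second can be any positive number. Taking products proves density in $\{\alpha>0,\ R\ne0\}$.

*Step 3: $S=G$.* The product of an element of $S$ and an interior element of $S$ is interior. By Steps 1 and 2, some interior element therefore has $(\alpha,R)=(1,-1)$. By (4.1), its square is the identity. So $S$ contains a neighborhood of the identity, and hence the whole connected component $\{R>0\}$. Multiplication by the element just found gives the other component. □

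## Appendix B

Let $\{M_k\}$ be positive and nondecreasing, with $\sum1/M_k<\infty$. We construct the scale function used in Theorem 6.2.

By Cauchy condensation, the numbers $m_j:=2^j/M_{2^j}$ are summable. For $\theta\ge0$ put

$$\chi(\theta):=\sum_{j\ge0}\frac{m_j}{1+(\theta-j)^2}.$$

This function is smooth, bounded, and integrable. Each of its derivatives is bounded in absolute value by a constant multiple of $\chi$, and $\chi(\theta)\ge m_0/(1+\theta^2)$. Define $\rho$ by $\rho(0):=0$ and

$$\zeta(\theta):=\kappa_1\int_\theta^\infty\chi,\qquad\rho(\zeta(\theta)):=\kappa_2\,2^{-\theta}\chi(\theta),$$

with positive constants chosen so that $\zeta(0)=3$ and $\rho(1)=1$.

Since $d/d\zeta=-(\kappa_1\chi)^{-1}d/d\theta$, induction shows that the $l$th derivative of $\rho$ is $O(2^{-\theta}(1+\theta^2)^l)$. On the other hand, $\zeta(\theta)$ is at least a positive multiple of $1/(1+\theta)$. Thus $\rho$ and all its derivatives vanish at zero faster than every power of $\zeta$.

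Finally, suppose (6.3) holds, and write $\zeta_k=\zeta(\theta_k)$. As $d\zeta/\rho=-(\kappa_1/\kappa_2)2^\theta\,d\theta$, we have $2^{\theta_k}\asymp k$. For $j:=\lfloor\log_2k\rfloor$, the difference $\theta_k-j$ is therefore bounded. Hence, for some $\kappa_3>0$ and all large $k$,

$$\rho(\zeta_k)\ge\kappa_3\,2^{-j}m_j=\frac{\kappa_3}{M_{2^j}}\ge\frac{\kappa_3}{M_k}.$$

By (6.3), $\|H_k\|=O(M_k)$. □
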